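\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{times}
\usepackage[margin=1in]{geometry}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\conv}{\operatorname{conv}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{The Price of a Black Box for the Interpretable Part of a Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A regression function is often fitted as an interpretable part plus a black-box part, by calling a separate routine for each. We determine how accurately the interpretable part can be recovered in this way when the two classes are separable and the design density is unknown. Suppose the black box has learning rate $\delta$, slower than $(\log T/n)^{1/4}$, and may be fitted $T$ times. We show that, for general interpretable classes and up to polynomial factors in $T$, the minimax error is the smaller of $\delta$ and the error of learning the interpretable class from $T$ correlational statistical queries of tolerance $\delta^2$. The upper bound uses only least squares fits and allows nonconvex classes. The lower bound needs no complexity conjecture. It holds for a convex black box that is exactly orthogonal to the interpretable class, with arbitrary convex losses and penalties. For a linear part with $d$ coefficients the minimax rate is $\sqrt{d/n}+\delta^2\sqrt{1+d/\log T}$, so the statistically optimal rate can require exponentially many fits. A decision tree of logarithmic depth inherits the full error $\delta$ under every polynomial budget.
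\end{abstract}

\textit{keywords}: Double penalty model; Interpretability; Oracle complexity; Separability; Statistical queries.

\section{Introduction}

A simple model can be made more accurate by adding a flexible correction, but the simple part is worth interpreting only if the correction has not distorted it. Wang and Zhou (2019) formalized such models by writing the regression function as $f^*+g^*$, with $f^*$ in an interpretable class $\cF$ and $g^*$ in a black-box class $\cG$. They used separability of the classes to identify $f^*$, and they fitted the model by alternating between penalized fits of $\cF$ and $\cG$. Their error bound for a linear $f^*$ is the slow rate $\delta$ of the black box, and they conjectured that this is optimal. In their exact setting, with orthogonal classes and a uniform design, ordinary least squares is already root-$n$ consistent. The question behind the conjecture remains once the design is unknown or $\cF$ is large: how much of the error of a black box must pass to the interpretable part?

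Several positive results are known. A component can be estimated at its own rate when the nuisance has a linear sieve or kernel structure (Wahl, 2014; Kim, 2026), when the design density is smooth (van de Geer and Muro, 2015), or when a second nuisance function can be learned (Foster and Syrgkanis, 2023). For a single coefficient and a general black box, Gu et al.\ (2026) showed that the cost is $\delta^2$; see also Gu (2026) and Hu and Simchi-Levi (2026). In the other direction, Xie and Huang (2026) gave low-degree and reduction-based evidence for a computational barrier in testing linear functionals in sparse regression. To our knowledge, no earlier result determines the cost for a general interpretable class when the black box is available only through its fitting routine.

In this paper we show that the cost is governed by a quantity from computational learning theory. Let $W_T(\cF,t)$ measure how well a member of $\cF$ is determined by $T$ correlations with bounded functions, each known to within $t$. These are the correlational statistical queries of Kearns (1998) and Bshouty and Feldman (2002). Our main result, Theorem \ref{main}, says that the minimax error with $T$ fits of the black box is
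\[
\min\{\delta,\;W_T(\cF,\delta^2)\},
\]
up to constants, polynomial factors in $T$, and the replacement of $\cF$ by $\cF-\cF$. The procedures we consider are not restricted to statistical queries. They see the entire sample and may search $\cF$ exhaustively. The presence of the black box is what reduces them to the power of such queries.

Thus the contamination that Wang and Zhou anticipated is real for some interpretable classes, and its cause is computational. For decision trees no polynomial number of fits improves on $\delta$, although the data support a much smaller error. For linear and sparse linear models we obtain the exact tradeoff from polynomial to unlimited budgets. Proofs are given in the Appendix.

\section{The model and a fitting algorithm}

Let $(\Omega,\mu)$ be a known probability space, with norms $\|\cdot\|_q$ and inner product $\langle\cdot,\cdot\rangle_2$. Fix $\kappa\geq2$. We observe $2n$ independent copies $(x_i,y_i)$ of $(x,y)$, where
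\begin{equation}\label{model}
y=f^*(x)+g^*(x)+\epsilon,\qquad \EE(\epsilon\mid x)=0,\qquad |y|\leq 2,
\end{equation}
with $f^*\in\cF$ and $g^*\in\cG$. The covariate has an unknown density $p$ with respect to $\mu$, and $\kappa^{-1}\leq p\leq\kappa$. Throughout, $n\geq40$ and $n^{-1/2}\leq\delta\leq1$. The constants $c$, $C$ and those in $\asymp$ depend only on $\kappa$. We take suprema and procedures to be measurable, and assume that least squares fits over $\cF$ and $\cG$ exist.

\begin{assumption}\label{rad}
For $\mathcal H=\cF$ and $\mathcal H=\cG$, the functions in $\mathcal H$ are bounded by one, and
\[
\EE\sup\Big\{\Big|\frac1n\sum_{i=1}^n\xi_ia(x_i')\Big|:\ a\in\mathcal H-\mathcal H,\ \|a\|_2\leq r\Big\}\leq r\delta\quad\text{for all }r\geq\delta,
\]
where the $x_i'\sim\mu$ and the uniform signs $\xi_i$ are independent.
\end{assumption}

\begin{assumption}\label{sep}
For $q=1,2$, we have $\|f\|_q\leq\kappa\|f+g\|_q$ for all $f\in\operatorname{span}\cF$ and $g\in\operatorname{span}\cG$.
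\end{assumption}

Assumption \ref{rad} says that $\delta$ bounds the usual critical radius (Bartlett et al., 2005). For $q=2$, Assumption \ref{sep} is the $L_2$-separability of Wang and Zhou, applied to the spans. Both cases hold if $\cF$ depends on a subvector $s$ of $x$ and $\EE_\mu(g\mid s)=0$ for $g\in\cG$. They also hold, with $\kappa$ depending on $\cF$, if $\cF$ has fixed finite dimension and is orthogonal to $\cG$, as in the projected kernel construction of Tuo (2019).

A \emph{solver} for $\cG$ is a map that takes a real-valued convex functional $J$ on the bounded functions and returns a minimizer of $J$ over $\cG$, if one exists. One call is a \emph{fit}. The functional may involve any convex loss and penalty, any responses and weights, and real or synthetic design points. The solver returns the whole fitted function.

A \emph{$T$-fit procedure} knows $\mu,\cF,\delta,\kappa$ and the data. It may randomize and compute without limit, but it learns about $\cG$ only through at most $T$ adaptively chosen fits. The alternating algorithm of Wang and Zhou, with a user-specified convex penalty and cross-validation, is an example. An \emph{instance} consists of a class $\cG$, a solver and a law \eqref{model} satisfying the conditions above. The minimax error is
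\[
R_T=\inf\big\{\rho:\text{ some $T$-fit procedure has }\PP(\|\hat f-f^*\|_2\leq\rho)\geq0.9\text{ on every instance}\big\}.
\]

In the following algorithm, $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ refer to the half of the sample in use, and $\Pi_\cF v$ and $\Pi_\cG v$ denote least squares fits to the response vector $v$.

\medskip
\noindent\textbf{Algorithm 1.} \emph{Input:} the data and functions $u_1,\dots,u_N$ bounded by one.
\begin{enumerate}
\item \emph{First half of the sample.} Set $L=5\kappa^4$ and $\bar f_0=\bar g_0=0$. For $m=0,\dots,n-1$, let $r_m=y-\bar f_m-\bar g_m$, $\gamma_m=4/(m+4)$, and
\begin{align*}
f_{m+1}&=\Pi_\cF(\bar f_m+Lr_m),&\bar f_{m+1}&=(1-\gamma_m)\bar f_m+\gamma_mf_{m+1},\\
g_{m+1}&=\Pi_\cG(\bar g_m+Lr_m),&\bar g_{m+1}&=(1-\gamma_m)\bar g_m+\gamma_mg_{m+1}.
\end{align*}
Put $\tilde f=\Pi_\cF\bar f_n$ and $\tilde g=\Pi_\cG\bar g_n$.
\item \emph{Second half.} For each $j\leq N$, find $\hat w_j\in[-\kappa^2,\kappa^2]^n$ that minimizes
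\[
B_j(w)=\sup_{a\in\cF-\tilde f,\ b\in\cG-\tilde g}\Big\{\big|\langle w,a+b\rangle_n-\langle u_j,a\rangle_2\big|-\|a\|_n^2-\|b\|_n^2\Big\}
\]
to within $5\kappa^2/\sqrt n$. Put $\hat\tau_j=\langle u_j,\tilde f\rangle_2+\langle\hat w_j,y-\tilde f-\tilde g\rangle_n$.
\item Return $\hat f\in\cF$ that minimizes $\max_j|\langle u_j,f\rangle_2-\hat\tau_j|$ to within $1/n$.
\end{enumerate}

Step 1 is a two-class form of the greedy $Q$-aggregation of Dai et al.\ (2012). Step 2 uses the balancing criterion of Gu et al.\ (2026), which is related to that of Hirshberg and Wager (2021); we show that it can be minimized with $2n$ least squares fits. Step 3 is a minimum distance estimate in the manner of Yatracos (1985) and Juditsky and Nemirovski (2020).

\section{Separable function classes}

From now on $\cF$ satisfies Assumption \ref{rad} and is star-shaped, meaning that $tf\in\cF$ for $f\in\cF$ and $t\in[0,1]$. For a star-shaped class $\mathcal A$, define the \emph{query width}
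\[
W_N(\mathcal A,t)=\inf_{|u_1|,\dots,|u_N|\leq1}\ \sup\Big\{\|f\|_2:\ f\in\mathcal A,\ \max_{j\leq N}|\langle u_j,f\rangle_2|\leq t\Big\}.
\]
It is the size of the largest function that the best $N$ queries of tolerance $t$ cannot tell from zero. It involves neither the data nor the black box. Rescaling $f$ gives
\begin{equation}\label{scale}
W_N(\mathcal A,Kt)\leq K\,W_N(\mathcal A,t)\qquad\text{for }K\geq1.
\end{equation}

\subsection{Accuracy of Algorithm 1}

The first step attains the rate of the black box for both components, without convexity of either class.

\begin{lemma}\label{pilot}
Under Assumptions \ref{rad} and \ref{sep}, $\|\tilde f-f^*\|_2+\|\tilde g-g^*\|_2\leq C\delta$ with probability at least $0.98$.
\end{lemma}

The remaining steps remove the first-order error in $N$ chosen directions.

\begin{theorem}\label{upper}
Algorithm 1 can be run with at most $4nN$ least squares fits of $\cG$. Under Assumptions \ref{rad} and \ref{sep}, with probability at least $0.9$,
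\[
\max_{j\leq N}|\langle u_j,\hat f-f^*\rangle_2|\leq Ct_N,\qquad t_N=\delta^2+\sqrt{\log(2N)/n}.
\]
Consequently, $R_T\leq C\min\{\delta,W_N(\cF-\cF,t_N)\}$ whenever $T\geq4nN$.
\end{theorem}

With an unlimited budget, the black box has only a second-order effect in $L_1$. Indeed, take an $\varepsilon$-net of $\cF$ in $L_1$ with $M$ elements, and let the $u_j$ be the signs of their pairwise differences. The triangle inequality then gives $\|\hat f-f^*\|_1\leq4\varepsilon+C\sqrt{\log(2M)/n}+C\delta^2$. The number of fits used here is exponential in the entropy of $\cF$.

\subsection{A matching lower bound}

For the lower bounds, the black box must have access to one continuous covariate that the interpretable part does not use.

\begin{assumption}\label{aux}
We have $x=(s,z)$, where under $\mu$ the variable $z$ is uniform on $[0,1)$ and independent of $s$. The functions in $\cF$ depend only on $s$.
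\end{assumption}

\begin{theorem}\label{lower}
Under Assumption \ref{aux}, for $1\leq T\leq\exp(n\delta^2)$,
\[
R_T\geq c\min\{\delta,\;W_{n^2T}(\cF,\delta^2)\}.
\]
This remains true if we allow only instances in which $\cG$ is convex and orthogonal to $\cF$ in $L_2(\mu)$, and $1/2\leq p\leq3/2$.
\end{theorem}

The proof is a reduction. We hide $f^*$ by correlating $g^*$ with the design density, so that the data look like pure noise until $g^*$ is found. We then surround $g^*$ with a convex set of decoys whose complexity is only $\delta$. The decoys are chosen so that a fit, however it is specified, reveals nothing unless one bounded vector determined by that fit is correlated with $f^*$. Any accurate procedure therefore produces a short list of queries that detects every large member of $\cF$.

If $\log T\leq n\delta^4$ and $N=\lfloor T/(4n)\rfloor$, then $t_N\leq2\delta^2$. Theorems \ref{upper} and \ref{lower} and \eqref{scale} thus give our main result.

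\begin{theorem}\label{main}
Under Assumption \ref{aux}, for $4n\leq T\leq\exp(n\delta^4)$,
\[
c\min\{\delta,\;W_{n^2T}(\cF,\delta^2)\}\ \leq\ R_T\ \leq\ C\min\{\delta,\;W_{\lfloor T/(4n)\rfloor}(\cF-\cF,\delta^2)\}.
\]
If $\cF$ is convex and symmetric, $\cF-\cF$ may be replaced by $\cF$.
\end{theorem}

Theorem \ref{main} covers all polynomial budgets $T\geq4n$ once $\delta\gg(\log n/n)^{1/4}$. This is the regime in which the black box misses the customary fourth-root condition.

For larger budgets we use the following information-theoretic bound. Its proof is a standard mixture argument, as in Robins et al.\ (2009), Cai and Guo (2017) and Gu et al.\ (2026). The device of correlating the nuisance with the design, which Theorem \ref{lower} also uses, comes from that line of work.

\begin{theorem}\label{known}
Under Assumption \ref{aux}, $R_T\geq c\sup\{\|f\|_2:f\in\cF,\ \|f\|_1\leq\delta^2\}$ for every $T$, even if $\cG$ is disclosed to the procedure.
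\end{theorem}

\section{Examples}

In this section Assumption \ref{aux} holds, $s$ is uniform on $\{-1,1\}^d$ under $\mu$, and $1\leq k\leq d$. We write $|\cdot|_q$ for vector norms, and $C_0$ is a sufficiently large absolute constant.

\subsection{Linear and sparse linear models}

Let $\cF$ consist of the functions $\beta^Ts$ with $|\beta|_1\leq1$ and at most $k$ nonzero coefficients. Put $\Lambda=k\log(ed/k)$. The case $k=d$ is the full linear model, for which $\Lambda=d$.

\begin{corollary}\label{linear}
If $C_0\Lambda/n\leq\delta^2\leq1/k$, then for all $T\geq(nd)^8$,
\[
R_T\asymp\sqrt{\frac{\Lambda}{n}}+\delta^2\sqrt{1+\frac{\Lambda}{\log T}}.
\]
\end{corollary}

The first term is the minimax rate when $g^*$ is known. It is attainable exactly when $n\delta^4=O(\min\{\Lambda,\log T\})$. The data therefore tolerate a black box as slow as $(\Lambda/n)^{1/4}$, whereas polynomially many fits tolerate only $(\log n/n)^{1/4}$.

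For example, let $k=d\asymp n^{1/3}$ and $\delta=d^{-1/2}\asymp n^{-1/6}$. The unrestricted minimax rate is $n^{-1/3}$, and reaching it requires $\log T\geq cn^{1/3}$. The best rate with polynomially many fits is $n^{-1/6}/\sqrt{\log n}$, which is almost the rate of the black box itself. The factor $\sqrt{d/\log T}$ is familiar from oracle approximation of the radius of a convex body (Brieden et al., 2001).

\subsection{Decision trees}

Let $\cF$ consist of the decision trees in $s$ of depth at most $k$, with leaf values in $[-1,1]$. Parity functions make this class hard for statistical queries (Blum et al., 1994), and Theorem \ref{lower} transfers the hardness.

\begin{corollary}\label{tree}
Suppose $\delta^2\geq C_02^k\log(nd)/n$. If $4n\leq T<n^{-3}\binom dk$, then $R_T\asymp\delta$. If $T\geq4n(ed/k)^k$, then
\[
R_T\leq C2^k\Big(\delta^2+\sqrt{k\log(ed)/n}\Big).
\]
\end{corollary}

For example, let $d=n$, $2^k\asymp n^{1/20}$ and $\delta=n^{-1/4}$. The minimax error stays at $n^{-1/4}$ until $T=n^{(1-o(1))k}$, and it is $O(n^{-9/20}\log n)$ by $T=n^{(1+o(1))k}$. Here the tree inherits the entire error of the black box under every polynomial budget, even though optimization over trees is free.

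\section{Discussion}

Wang and Zhou proposed making two function classes orthogonal as a route to fast algorithms and consistency. Our results show the limits of that route when the design is unknown. The lower bound holds under exact orthogonality and the upper bound under separability alone, so in the range of Theorem \ref{main} the two conditions lead to the same bounds. What matters is the query width of the interpretable class. Two classes that are equally easy to learn alone can behave very differently beside a black box.

The lower bound is a worst case over black boxes. It does not exclude faster methods that use the internal structure of a particular class. We have assumed bounded responses, a correctly specified model, and separability in $L_1$ as well as $L_2$. For a general $\cF$ our bounds need not match when $\log T>n\delta^4$, although they do for the linear classes of Corollary \ref{linear}. We have not optimized the polynomial factors in $T$.

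\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}

\section{Proofs of Lemmas}

We use two standard facts (Ledoux and Talagrand, 1991). By symmetrization, the expected supremum of a centered empirical process is at most twice the Rademacher average. By contraction, composing with $M$-Lipschitz maps that vanish at zero multiplies a Rademacher average by at most $2M$. Write $P$ for expectation under the law of $(x,y)$, and $P_n$ for the average over one half of the sample.

\subsection{A uniform deviation bound}

\begin{lemma}\label{dev}
Fix $f_0\in\cF$, $g_0\in\cG$, $\eta>0$ and a function $v(x,y)$ with $|v|\leq M$. Let $\cD=(\cF-f_0)\cup(\cG-g_0)$. There is $K=K(\eta,M,\kappa)$ such that each of the following holds with probability at least $0.99$:
\begin{align}
|(P_n-P)ab|&\leq\eta(Pa^2+Pb^2)+K\delta^2&&\text{for all }a,b\in\cD,\label{dev1}\\
|(P_n-P)va|&\leq\eta Pa^2+K\delta^2&&\text{for all }a\in\cD.\label{dev2}
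\end{align}
\end{lemma}

\noindent\emph{Proof.} Fix $r\geq\delta$. Let $S(l)$ be the expected supremum of $|\sum_{i\leq l}\xi_ia(x_i)|$ over $a\in\cD$ with $\|a\|_2\leq r$, where the $x_i$ have density $p$. Since $S$ is nondecreasing and subadditive, $S(l)\geq lS(n)/(2n)$ for $l\leq n$. Since $p\leq\kappa$, the measure $\mu$ is a mixture that gives weight $1/\kappa$ to the design law. In a sample from $\mu$, discarding the points from the other component can only decrease the expected supremum, by Jensen's inequality. Assumption \ref{rad} therefore gives $S(n)/(2\kappa)\leq2nr\delta$.

Let $Z(r)$ be the supremum of the left side of \eqref{dev1} over $\|a\|_2,\|b\|_2\leq r$. Symmetrization, contraction and the identity $4ab=(a+b)^2-(a-b)^2$ give $\EE Z(r)\leq C_1r\delta$. Put $r_j=2^jA\delta$ for $j\geq0$, with $A\geq1$. By Markov's inequality, $Z(r_j)\leq\eta r_j^2/(4\kappa)$ for all $j$, except with probability $8\kappa C_1/(\eta A)$. This is at most $0.01$ for large $A$. Given $a$ and $b$, the smallest $r_j\geq\max(\|a\|_2,\|b\|_2)$ satisfies $r_j^2\leq4\kappa(Pa^2+Pb^2)+A^2\delta^2$. This proves \eqref{dev1}. The proof of \eqref{dev2} is the same, with contraction applied to $t\mapsto v(x_i,y_i)t$. \hfill$\square$

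\medskip
For $\eta\leq1/4$, taking $b=a$ in \eqref{dev1} gives
\begin{equation}\label{dev3}
Pa^2\leq2P_na^2+2K\delta^2\qquad\text{for all }a\in\cD.
\end{equation}

\subsection{Proof of Lemma \ref{pilot}}

Apply Lemma \ref{dev} with $(f_0,g_0)=(f^*,g^*)$, $v=\epsilon$ and $\eta=1/(100L)$, and work on the event that both bounds hold. Fix $m\geq1$, and drop this index where possible. Then $(\bar f,\bar g)=\sum_{l\leq m}\pi_l(f_l,g_l)$ for a probability vector $\pi$. Put $a=\bar f-f^*$, $b=\bar g-g^*$ and $h=a+b$, so that $r=\epsilon-h$. Define
\begin{gather*}
Q=\|a\|_n^2+\|b\|_n^2,\qquad V=\sum_l\pi_l\big(\|f_l-\bar f\|_n^2+\|g_l-\bar g\|_n^2\big),\\
\Phi=L\big(\|r\|_n^2-\|\epsilon\|_n^2\big)+V=L\|h\|_n^2-2L\langle\epsilon,h\rangle_n+V.
\end{gather*}
Note that $Q+V=\sum_l\pi_l(\|f_l-f^*\|_n^2+\|g_l-g^*\|_n^2)$.

Average \eqref{dev1} over $\pi\otimes\pi$ and \eqref{dev2} over $\pi$, and use \eqref{dev3}. This bounds each of $|(P_n-P)a^2|$, $|(P_n-P)b^2|$, $|(P_n-P)ab|$ and $|\langle\epsilon,h\rangle_n|$ by $4\eta(Q+V)+C\delta^2$. Assumption \ref{sep} and the bounds on $p$ give $Pa^2+Pb^2\leq LPh^2$. Hence
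\[
Q-L\|h\|_n^2\leq\tfrac14(Q+V)+C\delta^2,\qquad 2L|\langle\epsilon,h\rangle_n|\leq\tfrac14(Q+V)+C\delta^2.
\]
It follows that
\begin{equation}\label{phi}
Q+V\leq2\Phi+C\delta^2,\qquad Q-L\|h\|_n^2\leq\Phi/2+C_2\delta^2.
\end{equation}

Let $\Delta_f=f_{m+1}-\bar f$ and $\Delta_g=g_{m+1}-\bar g$. Comparing the two least squares fits with $f^*$ and $g^*$, and adding, yields
\[
\|\Delta_f\|_n^2+\|\Delta_g\|_n^2-2L\langle r,\Delta_f+\Delta_g\rangle_n\leq Q+2L\langle r,h\rangle_n.
\]
We also have $V_{m+1}=(1-\gamma)V+\gamma(1-\gamma)(\|\Delta_f\|_n^2+\|\Delta_g\|_n^2)$ and $\|\Delta_f+\Delta_g\|_n\leq4$. Therefore
\begin{align*}
\Phi_{m+1}&\leq\Phi+\gamma\big(Q+2L\langle r,h\rangle_n-V\big)+16L\gamma^2\\
&=(1-\gamma)\Phi+\gamma\big(Q-L\|h\|_n^2\big)+16L\gamma^2\\
&\leq(1-\gamma/2)\Phi+C_2\gamma\delta^2+16L\gamma^2.
\end{align*}
Since $\Phi_1\leq16L$, induction gives $\Phi_m\leq2C_2\delta^2+256L/(m+4)$. By \eqref{phi} and $\delta^2\geq1/n$, we get $Q_n\leq C\delta^2$. Finally, $\|\tilde f-f^*\|_n\leq2\|\bar f_n-f^*\|_n$, and likewise for $\tilde g$. The lemma follows from \eqref{dev3}.

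\section{Proof of Theorem \ref{upper}}

\emph{Number of fits.} The function $B_j$ is a supremum of affine functions of $w$ whose gradients have $\|\cdot\|_n$-norm at most $4$. For each sign of the term inside the absolute value, the supremum splits into one over $a$ and one over $b$. The first needs no fit of $\cG$ and can be computed to within $1/n$. The second is attained at $b=\Pi_\cG(\tilde g\pm w/2)-\tilde g$. Two fits thus give a $(1/n)$-subgradient. Run $n$ projected subgradient steps from zero with step size $\kappa^2/(4\sqrt n)$. The average iterate is within $4\kappa^2/\sqrt n+1/n$ of the minimum. The total number of fits is $n+1+2nN\leq4nN$.

\emph{Good weights exist.} By Assumption \ref{sep} with $q=1$, the map $f+g\mapsto\langle u_j,f\rangle_2$ is a well-defined linear functional of norm at most $\kappa$ on $\operatorname{span}\cF+\operatorname{span}\cG\subset L_1(\mu)$. By the Hahn--Banach theorem it is represented by a function $v_j$ with $|v_j|\leq\kappa$. Then $w_j=v_j/p$ satisfies $|w_j|\leq\kappa^2$ and $Pw_j(f+g)=\langle u_j,f\rangle_2$.

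Condition on a first half for which the bound of Lemma \ref{pilot} holds. Apply Lemma \ref{dev} to the second half, with $(f_0,g_0)=(\tilde f,\tilde g)$ and $\eta=1/4$. By \eqref{dev3}, with probability at least $0.99$, for all $j$,
\[
B_j(w_j)\leq2Z_j+C\delta^2,\qquad Z_j=\sup_{a\in\cD}\big\{|(P_n-P)w_ja|-Pa^2/2\big\}.
\]
By \eqref{dev2}, each $Z_j$ has median at most $C\delta^2$. Changing one observation changes $Z_j$ by at most $4\kappa^2/n$. The bounded differences inequality and a union bound give $\max_jZ_j\leq Ct_N$ with probability at least $0.99$. On these events, $\max_jB_j(\hat w_j)\leq Ct_N$.

\emph{Error of the estimate.} Taking $a=f^*-\tilde f$ and $b=g^*-\tilde g$ in the definition of $B_j$ gives
\[
|\hat\tau_j-\langle u_j,f^*\rangle_2|\leq|\langle\hat w_j,\epsilon\rangle_n|+B_j(\hat w_j)+\|a\|_n^2+\|b\|_n^2.
\]
The weights do not depend on the responses in the second half. By Hoeffding's inequality, the first term is at most $Ct_N$ for all $j$ with probability at least $0.99$. By Markov's inequality, the last two terms total at most $C\delta^2$ with probability at least $0.99$. The failure probabilities add to at most $0.06$. Since $f^*$ is a candidate in Step 3, the first claim follows.

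For the second claim, either return $\tilde f$, or choose the $u_j$ to approach the infimum defining $W_N(\cF-\cF,Ct_N)$ and use \eqref{scale}.

\section{Proof of Theorem \ref{lower}}

Put $D=n\delta^2\geq1$ and $\lambda=1/2000$. Let $0<\rho<\min\{\delta,W_{n^2T}(\cF,\delta^2)\}$. Suppose that a $T$-fit procedure has error at most $\lambda\rho/3$ with probability at least $0.9$ on every instance of the stated kind. We show that $W_{n^2T}(\cF,\delta^2)\leq\rho$, which is a contradiction.

\subsection{From sample queries to population queries}

Let $\mathcal A=\{f\in\cF:\|f\|_2=\rho\}$, which is nonempty because $\cF$ is star-shaped. For $x_1,\dots,x_{2n}$ drawn from $\mu$, let
\[
\Gamma=\sup_{a\in\conv(\mathcal A\cup-\mathcal A)}\Big|\frac1{2n}\sum_{i=1}^{2n}|a(x_i)|-\|a\|_1\Big|.
\]
Rademacher averages are unchanged by taking symmetric convex hulls, and they do not increase when the sample size is doubled. Symmetrization, contraction and Assumption \ref{rad} therefore give $\EE\Gamma\leq4\delta^2$. This has two consequences.

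First, fix a sample with $\Gamma\leq4\delta^2$. For $f,f'\in\mathcal A$ we have $\|f-f'\|_1\leq\max_i|(f-f')(x_i)|+8\delta^2$. Dividing $[-1,1]^{2n}$ into cubes of side $1/n$ yields a $9\delta^2$-net $\cN\subset\mathcal A$ in $L_1$ with $|\cN|\leq(2n)^{2n}$. We keep this net fixed.

Second, for every sample and every $v\in[-1,1]^{2n}$, there is a function $u$ with $|u|\leq1$ and
\begin{equation}\label{transfer}
\max_{f\in\cN}|\langle v,f\rangle_{2n}-\langle u,f\rangle_2|\leq\Gamma.
\end{equation}
Indeed, the vectors $(\langle u,f\rangle_2)_{f\in\cN}$ form a compact convex set. With $a$ ranging over $\conv(\cN\cup-\cN)$, the minimax theorem gives
\[
\min_u\max_a\{\langle v,a\rangle_{2n}-\langle u,a\rangle_2\}=\max_a\{\langle v,a\rangle_{2n}-\|a\|_1\}\leq\Gamma.
\]

\subsection{The instances}

For $f\in\cN$, let $\omega_f=\delta(1+\lfloor|f|/\delta\rfloor)$. Then $|f|<\omega_f\leq|f|+\delta\leq2$ and $\|\omega_f\|_2\leq2\delta$. Partition the range of $s$ into finitely many sets on which every $\omega_f$ is constant. Partition $[0,1)$ into $200n^3$ equal intervals. Call the products of these sets \emph{cells}, and index them by $\alpha$. A sample of $2n$ points from $\mu$ occupies distinct cells except with probability at most $1/(100n)$.

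Let $\psi_\alpha$ equal $1$ and $-1$ on the two halves of cell $\alpha$, split according to $z$, and vanish elsewhere. We identify a vector $\theta$ with the function $\sum_\alpha\theta_\alpha\psi_\alpha$. Every such function integrates to zero over $z$. It is therefore orthogonal to $\cF$, and Assumption \ref{sep} holds by Jensen's inequality. Define the decoys by
\begin{gather*}
K_1=\{\theta:|\theta|_\infty\leq1,\ |\theta|_1\leq D\},\qquad K_2=\{\theta:|\theta|_\infty\leq1,\ |\theta|_2^2\leq D\},\\
\cG_0=\tfrac1{20}\Big(K_1+\conv\bigcup_{f\in\cN}\omega_fK_2\Big).
\end{gather*}

In all our instances $y\in\{-1,1\}$. The \emph{null instance} has class $\cG_0$, $f^*=g^*=0$ and $p=1$. For $f\in\cN$ and a sign vector $\sigma$, the instance $(f,\sigma)$ has
\begin{equation}\label{planted}
f^*=\lambda f,\qquad g^*=2\lambda\omega_f\sigma,\qquad p=1-\frac{f\sigma}{2\omega_f},
\end{equation}
and class $\cG=\conv(\cG_0\cup\{g^*\})$. Here $p$ is a density with values in $[1/2,3/2]$, and $|f^*+g^*|\leq1$. Because $\sigma^2=1$, the likelihood ratio of one observation against the null is
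\begin{equation}\label{lr}
p\,\{1+y(f^*+g^*)\}=1+\sigma(x)\phi_f(s,y),\qquad \phi_f=-\frac{f}{2\omega_f}+\lambda y\Big(2\omega_f-\frac{f^2}{2\omega_f}\Big).
\end{equation}

We check Assumption \ref{rad}. Functions in $\cG$ are bounded by one. If $n$ points occupy distinct cells, the supremum of $|n^{-1}\sum_i\xi_i\theta(x_i)|$ is at most $\delta^2$ over $K_1$ and at most $\delta\|\omega_f\|_n$ over $\omega_fK_2$. Symmetrization and contraction give $\EE\max_{f\in\cN}\|f\|_n^2\leq9\delta^2$, so $\EE\max_f\|\omega_f\|_n\leq4\delta$. Allowing for collisions, the Rademacher average of $\cG_0$ is at most $6\delta^2/20$. The function $g^*$ adds at most $\|g^*\|_2/\sqrt n\leq4\lambda\delta^2$. Hence the Rademacher average of the whole of $\cG-\cG$ is at most $\delta^2$.

It remains to specify the solvers. Let $H$, $H_1$ and $H_2$ be the support functions of $\cG_0$, $K_1$ and $K_2$. For each $J$, fix a minimizer $g_J$ over the compact convex set $\cG_0$. The null solver returns $g_J$. By the first-order optimality condition, we can also fix a vector $r_J$ such that $-r_J$ is a subgradient of $J$ at $g_J$ and $r_J\cdot g_J=H(r_J)$. If
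\begin{equation}\label{hidden}
r_J\cdot g^*\leq H(r_J),
\end{equation}
then $J(g)\geq J(g_J)-r_J\cdot(g-g_J)\geq J(g_J)$ for every $g\in\cG$. The solver of instance $(f,\sigma)$ returns $g_J$ whenever \eqref{hidden} holds, and any minimizer otherwise.

\subsection{Each fit acts as one bounded query}

The support function of an intersection of norm balls is an infimal convolution, so
\[
H_1(r)=\min_{r=r'+r''}\big(|r'|_1+D|r''|_\infty\big),\qquad H_2(q)=\min_{q=q'+q''}\big(|q'|_1+\sqrt D|q''|_2\big).
\]
The second decomposition is the one used by Montgomery-Smith (1990) for Rademacher sums. For each $f\in\cN$ we have $H_1(r)+H_2(\omega_fr)\leq20H(r)$.

Run the procedure on the data with the null solver, and call this the \emph{null run}. We may assume that it makes exactly $T$ calls. The associated vectors $r_J$, denoted $r_1,\dots,r_T$, are functions of the data and the random seed. Split $r_t=r_t'+r_t''$ optimally for $H_1$. With $\alpha(i)$ the cell of $x_i$, define $v_t\in[-1,1]^{2n}$ by
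\[
v_{t,i}=r''_{t,\alpha(i)}\,\psi_{\alpha(i)}(x_i)/|r_t''|_\infty,
\]
and $v_t=0$ if $r_t''=0$. These vectors do not depend on the choice of $f$. Let $E_f$ be the event that $\max_t|\langle v_t,f\rangle_{2n}|>26\delta^2$. Writing $\PP_0$ for the null law, we claim that
\begin{equation}\label{detect}
\PP_0(E_f)>1/2\qquad\text{for every }f\in\cN.
\end{equation}

Suppose this fails for some $f$. Let $E$ be the event that $E_f$ does not occur, the points occupy distinct cells, $\sum_i\omega_f(x_i)^2\leq800D$, and the output of the null run has norm at most $\lambda\rho/3$. Then $\PP_0(E)\geq1-0.5-0.01-0.01-0.1=0.38$.

Now draw $\sigma$ uniformly, and draw the data from instance $(f,\sigma)$. By \eqref{lr}, the averaged likelihood ratio equals one whenever the cells are distinct. Hence $E$ has the same probability as under $\PP_0$. Given data and a seed in $E$, the signs $\sigma_\alpha$ are independent. Their conditional means are $\bar\sigma_{\alpha(i)}=\psi_{\alpha(i)}(x_i)\phi_f(s_i,y_i)$ in occupied cells and zero elsewhere. Consequently,
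\begin{align*}
r_t\cdot(\omega_f\bar\sigma)&\leq2|r_t'|_1+|r_t''|_\infty\Big\{\frac12\Big|\sum_iv_{t,i}f(x_i)\Big|+2\lambda\sum_i\omega_f(x_i)^2\Big\}\\
&\leq2|r_t'|_1+27D|r_t''|_\infty\leq27H_1(r_t).
\end{align*}
Next split $\omega_fr_t=q'+q''$ optimally for $H_2$. By Hoeffding's inequality, except with conditional probability $e^{-8D}$,
\[
(\omega_fr_t)\cdot(\sigma-\bar\sigma)\leq2|q'|_1+4\sqrt D|q''|_2\leq4H_2(\omega_fr_t).
\]
Since $Te^{-8D}\leq e^{-7}$, with conditional probability at least $0.99$ we have, for all $t$,
\[
r_t\cdot g^*\leq54\lambda\{H_1(r_t)+H_2(\omega_fr_t)\}\leq1080\lambda H(r_t)\leq H(r_t).
\]
By \eqref{hidden} and induction on $t$, the actual run then coincides with the null run. Its error is at least $\lambda\rho-\lambda\rho/3$. This happens with probability greater than $0.3$ on average over $\sigma$, and hence for some $\sigma$. This contradicts the assumed accuracy and proves \eqref{detect}.

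\subsection{Completion of the proof}

By Markov's inequality, $\PP_0(\Gamma>16\delta^2)\leq1/4$. By \eqref{detect}, for each $f\in\cN$ the event $E_f\cap\{\Gamma\leq16\delta^2\}$ has probability at least $1/4$. Perform $n^2$ independent null runs on fresh null data. Since $(2n)^{2n}(3/4)^{n^2}<1$ for $n\geq40$, there is an outcome in which, for every $f\in\cN$, this event occurs in at least one run.

Convert the $n^2T$ vectors $v_t$ of that outcome into functions $u_j$ by \eqref{transfer}. Then $\max_j|\langle u_j,f\rangle_2|>10\delta^2$ for all $f\in\cN$. By the net property, the maximum exceeds $\delta^2$ on $\mathcal A$. By rescaling, it exceeds $\delta^2$ for every $f\in\cF$ with $\|f\|_2\geq\rho$. Thus $W_{n^2T}(\cF,\delta^2)\leq\rho$, as required.

\section{Proof of Theorem \ref{known}}

Keep $D$ and $\lambda$ as above, and fix a nonzero $f\in\cF$ with $\|f\|_1\leq\delta^2$. Let $\sigma_1(z),\dots,\sigma_M(z)$ be Rademacher functions, with $M=\lceil4e^{2D}\rceil$. Use the null law and the laws \eqref{planted} with $\sigma=\sigma_j$, $\omega_f=|f|^{1/2}$ and $0/0=0$. Give all of them the same class $\cG=\conv\{0,2\lambda\omega_f\sigma_1,\dots,2\lambda\omega_f\sigma_M\}$ and the same solver. The Rademacher average of $\cG$ is at most $2\lambda\delta\sqrt{2\log(2M)/n}\leq\delta^2/2$, so these are valid instances.

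In \eqref{lr} we now have $|\phi_f|\leq\omega_f$, so $\EE_0\phi_f^2\leq\delta^2$. The $\sigma_j$ are centered and orthonormal. Hence the $\chi^2$ divergence of the uniform mixture from the null is at most $(1+\delta^2)^{2n}/M\leq1/4$, and the total variation distance is at most $1/4$. No estimator can therefore have error at most $\lambda\|f\|_2/3$ with probability $0.9$ under both.

\section{Proof of Corollary \ref{linear}}

Put $\nu=\log(ed/k)$. The sub-Gaussian maximal inequality over a net of the $2k$-sparse unit vectors bounds the expectation in Assumption \ref{rad} by $Cr\sqrt{\Lambda/n}$. Thus $\cF$ satisfies that assumption.

\emph{Upper bound.} Let $b=\min\{k,\lfloor\log T/(8\nu)\rfloor\}\geq1$. Divide the coordinates into $\lceil k/b\rceil$ blocks of size at most $2db/k$. For each nonempty set $I$ of at most $b$ coordinates in one block, take a $1/4$-net of the unit sphere of $\mathbb R^I$ with at most $9^b$ points. Use the queries $u=\operatorname{sign}(\zeta^Ts_I)$, with $\zeta$ in these nets. Their number satisfies
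\[
N\leq k(18ed/k)^b\leq ke^{4b\nu}\leq k\sqrt T,
\]
so $4nN\leq T$.

Khintchine's inequality gives $\EE|\zeta^Ts_I|\geq3^{-1/2}$. The net point nearest to $\beta_I/|\beta_I|_2$ therefore yields $\langle u,\beta^Ts\rangle_2\geq|\beta_I|_2/4$. The support of a $2k$-sparse vector splits into at most $4k/b$ such sets $I$. Hence $W_N(\cF-\cF,t)\leq8t\sqrt{k/b}$. Now $k/b\leq1+16\Lambda/\log T$. Also $\log(2N)\leq Cb\nu$, because either $b=k$ or $b\nu\geq(\log T)/16$. Theorem \ref{upper} gives the upper bound.

\emph{Lower bound.} The term $\sqrt{\Lambda/n}$ is the classical bound with $\cG=\{0\}$ and $p=1$. It follows from Fano's method applied to a packing of $k$-sparse vectors of norm $c\sqrt{\Lambda/n}$, as in Raskutti et al.\ (2011). These vectors have $|\beta|_1\leq1$, and with responses $\pm1$ the Kullback--Leibler divergence from $\beta=0$ is at most $2n|\beta|_2^2$. Theorem \ref{known}, with $f$ equal to $\delta^2$ times one coordinate, gives the term $\delta^2$. This settles the case $\log T>n\delta^2$, since $n\delta^2\geq\Lambda$.

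Suppose $\log T\leq n\delta^2$. Put $N=n^2T$, $q=\lfloor d/k\rfloor$ and $b=\lceil\log(4N)/\log(eq)\rceil$, so that $b\leq C(\log T)/\nu$. Take $k$ disjoint groups of $q$ coordinates. Form a random vector $\zeta$ by placing, independently in each group, a uniform sign at one uniformly chosen coordinate.

For $|u|\leq1$, let $\hat u_l$ be the correlation of $u$ with the $l$th coordinate of $s$. Then $|\hat u|_2\leq1$. The coordinates with $|\hat u_l|>b^{-1/2}$ contribute at most $\sqrt b$ to $|\hat u\cdot\zeta|$. Let $Y$ be the contribution of the others, and let $t=\sqrt b\log(eq)$. For those coordinates, $\cosh(t\hat u_l)-1\leq eqb\,\hat u_l^2$. Thus $\EE e^{tY}\leq e^{eb}$, and
\[
\PP(|Y|>4\sqrt b)\leq2e^{eb}(eq)^{-4b}\leq2(eq)^{-b}\leq1/(2N).
\]
Given any $N$ queries, some $\zeta$ therefore has $|\hat u\cdot\zeta|\leq5\sqrt b$ for all of them. The function $\delta^2\zeta^Ts/(5\sqrt b)$ lies in $\cF$, since $k\delta^2\leq1$. Its norm $\delta^2\sqrt{k/b}/5$ is at most $\delta$ and at least $c\delta^2\sqrt{\Lambda/\log T}$. Theorem \ref{lower} completes the proof.

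\section{Proof of Corollary \ref{tree}}

The class $\cF-\cF$ has a $(1/n)$-net in the supremum norm of logarithmic size at most $C2^k\log(nd)$. Bernstein's maximal inequality then verifies Assumption \ref{rad}.

Let $\chi_I$ be the product of the coordinates of $s$ in $I$. If $|I|=k$, then $\delta\chi_I\in\cF$. By Bessel's inequality, a query $u$ has $|\langle u,\delta\chi_I\rangle_2|>\delta^2$ for at most $\delta^{-2}\leq n$ sets $I$. Hence $W_{n^2T}(\cF,\delta^2)\geq\delta$ if $n^3T<\binom dk$. In that range $\log T\leq k\log d\leq n\delta^2$, so Theorems \ref{upper} and \ref{lower} give $R_T\asymp\delta$.

For the second claim, use the $N\leq(ed/k)^k$ queries $\chi_I$ with $|I|\leq k$. A difference of two trees is a linear combination of at most $2\cdot4^k$ of these orthonormal functions. Thus $W_N(\cF-\cF,t)\leq2^{k+1}t$, and Theorem \ref{upper} applies.

\section*{References}
\begingroup\small
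\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bartlett, P., Bousquet, O. and Mendelson, S. (2005). Local Rademacher complexities. \emph{Ann. Statist.} 33.

Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y. and Rudich, S. (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. \emph{STOC}.

Brieden, A., Gritzmann, P., Kannan, R., Klee, V., Lov\'asz, L. and Simonovits, M. (2001). Deterministic and randomized polynomial-time approximation of radii. \emph{Mathematika} 48.

Bshouty, N. and Feldman, V. (2002). On using extended statistical queries to avoid membership queries. \emph{J. Mach. Learn. Res.} 2.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. \emph{Ann. Statist.} 45.

Dai, D., Rigollet, P. and Zhang, T. (2012). Deviation optimal learning using greedy $Q$-aggregation. \emph{Ann. Statist.} 40.

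Foster, D. and Syrgkanis, V. (2023). Orthogonal statistical learning. \emph{Ann. Statist.} 51.

Gu, Y. (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.

Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Hirshberg, D. and Wager, S. (2021). Augmented minimax linear estimation. \emph{Ann. Statist.} 49.

Hu, H. and Simchi-Levi, D. (2026). Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997.

Juditsky, A. and Nemirovski, A. (2020). On polyhedral estimation of signals via indirect observations. \emph{Electron. J. Stat.} 14.

Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. \emph{J. ACM} 45.

Kim, S.-J. (2026). Structure-adaptive estimation of heterogeneous treatment effects with kernel methods. arXiv:2602.18958.

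Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.

Montgomery-Smith, S. (1990). The distribution of Rademacher sums. \emph{Proc. Amer. Math. Soc.} 109.

Raskutti, G., Wainwright, M. and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. \emph{IEEE Trans. Inform. Theory} 57.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electron. J. Stat.} 3.

Tuo, R. (2019). Adjustments to computer models via projected kernel calibration. \emph{SIAM/ASA J. Uncertain. Quantif.} 7.

van de Geer, S. and Muro, A. (2015). Penalized least squares estimation in the additive model with different smoothness for the components. \emph{J. Statist. Plann. Inference} 162.

Wahl, M. (2014). A theory of nonparametric regression in the presence of complex nuisance components. arXiv:1403.1088.

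Wang, W. and Zhou, Y.-H. (2019). A double penalty model for interpretability. arXiv:1909.06263.

Xie, J. and Huang, D. (2026). Linear functional testing with general loadings in sparse regression: separation rates and computational barriers. arXiv:2605.21360.

Yatracos, Y. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.} 13.

\endgroup
\end{document}
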